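# Sharp Policy Gaps and Exponentially Many Pivots on the Way to Blackwell Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A Blackwell optimal policy is optimal for every discount factor above some $\gamma^*$. Denis [7] showed that its policy gap tends to zero at some state, called a pivot state, as $\gamma\to\gamma^*$. We determine how fast and how often such a collapse can occur. At every discount factor where the optimal policy changes, we give the best possible upper bound on the policy gap, valid on all of $[0,1)$, and we find all possible orders of vanishing. We then show that with $n$ states and two actions, the largest possible number of such factors is $2^n$ up to a factor $O(n^2)$. The best earlier lower bound known to us is linear. The number is $k^{\Theta(n)}$ for $k$ actions and $n^{\Theta(\log n)}$ for deterministic MDPs. Finally, recognizing a pivot state is NP-complete, and it is NP-hard to estimate the discount factor beyond which optimal policies are gain optimal.

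## 1 Introduction

What does an agent encounter as it raises its discount factor towards 1? How many times must it change its policy, and how well can it tell the competing policies apart near each change? The pivot state theorem of Denis [7, Theorem 6] concerns the last change, at the factor $\gamma^*$ from which a Blackwell optimal policy stays optimal. It says that the policy gap at some state tends to zero there. It gives no rate, and it leaves open what happens at earlier changes and how many there are.

We strengthen this theorem in both respects. Theorem 2 applies at every change and to every pivot state. It replaces the limit by an inequality that a single MDP attains for all $\gamma$ at once. Theorem 4 shows that the changes can be about as numerous as the policies themselves. Every one of the $2^{n-2}$ policies of an $n$-state MDP can take its turn as the unique optimum, within an arbitrarily short interval around $\gamma^*$. We also treat deterministic MDPs, bound how far the gap can recover between changes, and derive hardness results for selecting a discount factor. Proofs are in the Appendix.

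## 2 Background

### 2.1 Markov Decision Process

An MDP has $n\ge2$ states, each with at most $k$ actions. Action $a$ at state $s$ has expected reward $r(s,a)\in[0,1]$ and a row vector $p(s,a)$ of transition probabilities. Policies are stationary and deterministic. The MDP is *deterministic* if all transition probabilities are 0 or 1.

### 2.2 Notation

For $\gamma\in[0,1)$, the value of a policy $\pi$ is $V^\pi_\gamma=(I-\gamma P_\pi)^{-1}r_\pi$. We write $V^*_\gamma$ and $Q^*_\gamma$ for the optimal value and action-value functions, and put

$$\Delta^\pi_\gamma(s,a)=V^\pi_\gamma(s)-r(s,a)-\gamma\,p(s,a)V^\pi_\gamma .$$

At a state with at least two actions, the *policy gap* of [7] is

$$PG^\pi_\gamma(s)=\min_{\pi':\ \pi'(s)\ne\pi(s)}\big|V^\pi_\gamma(s)-V^{\pi'}_\gamma(s)\big| .$$

A statement holds *just right* of $\alpha$ if it holds on some interval $(\alpha,\alpha+\delta)$ with $\delta>0$. *Just left* is defined likewise.

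### 2.3 Optimality in MDPs

An action $a$ is $\gamma$-optimal at $s$ if $Q^*_\gamma(s,a)=V^*_\gamma(s)$. A policy is $\gamma$-optimal exactly when all its actions are [18]. Each $V^\pi_\gamma$ is rational in $\gamma$, so $V^*_\gamma$ and $Q^*_\gamma$ are continuous and piecewise rational. Hence finitely many points cut $(0,1)$ into open intervals on which the sets of optimal actions are constant.

A policy $\beta$ is *Blackwell optimal* if it is optimal on some interval $[g,1)$. Such a policy exists [4], and $\gamma^*$ denotes the least such $g\ge0$. All Blackwell optimal policies have the same value function, so $\gamma^*$ does not depend on $\beta$.

For an integer $d\ge-1$, a policy $\pi$ is *$d$-discount optimal* [23] if

$$\liminf_{\gamma\to1}\,(1-\gamma)^{-d}\big(V^\pi_\gamma(s)-V^{\pi'}_\gamma(s)\big)\ge0\quad\text{for all }\pi'\text{ and }s.$$

The cases $d=-1$ and $d=0$ are gain and bias optimality. The threshold $\Gamma_d$ of [12] is the least $g\ge 0$ such that, for all $\gamma\in(g,1)$, every $\gamma$-optimal policy is $d$-discount optimal.

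## 3 Motivation for Counting Pivots

How many changes of policy should one expect in a goal based task with a single reward? Consider a goal state that pays 1 and then leads to an absorbing sink. All other rewards are zero, and any probability not assigned below goes to the sink.

There are three states $u_i,v_i,c_i$ on each level $i=1,\dots,m+1$. From $u_1$ the goal is reached surely in two steps. From $v_1$ and $c_1$ it is reached in one step, with probabilities $1/2$ and $1/4$. On the higher levels:

- at $u_{i+1}$ the agent names $u_i$ or $v_i$, and moves there with probability $1/2$;
- $v_{i+1}$ moves to each of $u_i,v_i,c_i$ with probability $1/4$;
- $c_{i+1}$ moves to $c_i$ with probability $1/8$.

Let the name of a state stand for its optimal value at $\gamma>0$, and put $t_i=(u_i-v_i)/(2c_i)$. We have $u_{i+1}-v_{i+1}=\frac\gamma4(|u_i-v_i|-c_i)$ and $2c_{i+1}=\frac\gamma4c_i$, so

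$$t_1=2\gamma-1,\qquad t_{i+1}=2|t_i|-1 .$$

The optimal action at $u_{i+1}$ follows the sign of $t_i$, which changes at the odd multiples of $2^{-i}$. This MDP has $3m+6$ states, and its optimal policy changes at every $j/2^m$ with $0<j<2^m$. The theorem of [7] describes only the last change, at $\gamma^*=1-2^{-m}$.

## 4 Pivot Factors, Pivot States and Policy Gaps

**Definition: Pivot State and Pivot Factor.** A state $s$ is a *pivot state at* $\alpha\in(0,1)$ if its sets of optimal actions just left and just right of $\alpha$ differ. If there is such a state, $\alpha$ is a *pivot factor*.

We first collect some basic facts. Part (i) is classical, and the degree bound in (ii) appears in [1, Theorem 3.7].

**Lemma 1.**

(i) *For all policies $\pi,\pi'$,*
$$V^\pi_\gamma-V^{\pi'}_\gamma=(I-\gamma P_{\pi'})^{-1}\,\Delta^\pi_\gamma(\cdot,\pi'(\cdot)).\tag{1}$$
*The matrix is nonnegative, with diagonal entries at least 1. Thus $\pi$ is $\gamma$-optimal if and only if $\Delta^\pi_\gamma\ge0$.*

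(ii) *Each $\Delta^\pi_\gamma(s,a)$ is a polynomial in $\gamma$ of degree at most $n-1$, divided by a polynomial that is positive on $[0,1)$.*

(iii) *A number $\alpha\in(0,1)$ is a pivot factor if and only if no policy is optimal throughout a neighborhood of $\alpha$. In particular, if $\gamma^*>0$, then it is the largest pivot factor.*

(iv) *Let $\gamma'<\gamma''$. If no policy is optimal at both, then $(\gamma',\gamma'')$ contains a pivot factor. If $s$ has a unique optimal action at each and these actions differ, then $s$ is a pivot state at some factor in $(\gamma',\gamma'')$.*

For $\alpha\in(0,1)$, let the integer $T\ge0$ and the number $\theta\in[0,1)$ be determined by $(1-\theta)\alpha^T+\theta\alpha^{T+1}=\frac12$. Define

$$E_\alpha(\gamma)=\frac{2(1-\theta)\gamma^T+2\theta\gamma^{T+1}-1}{1-\gamma}.$$

This function has the sign of $\gamma-\alpha$.

**Theorem 2 (Sharp Pivot Theorem).** *Let $\alpha$ be a pivot factor, and let $\beta$ be optimal just right of $\alpha$.*

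(a) *There are a pivot state $\tilde s$ at $\alpha$ and a policy $\tilde\pi$, differing from $\beta$ only at $\tilde s$, such that $V^\beta_\gamma(\tilde s)-V^{\tilde\pi}_\gamma(\tilde s)$ has the sign of $\gamma-\alpha$ near $\alpha$.*

(b) *Every pivot state $s$ at $\alpha$ satisfies*
$$PG^\beta_\gamma(s)\le|E_\alpha(\gamma)|\qquad\text{for all }\gamma\in[0,1).$$
*For each $\alpha\in(0,1)$, some deterministic MDP with $\gamma^*=\alpha$ attains equality for all $\gamma$.*

(c) *At every pivot state $s$ at $\alpha$, either the gap is identically zero, or*
$$PG^\beta_\gamma(s)=(c+o(1))\,|\gamma-\alpha|^\nu\qquad\text{as }\gamma\to\alpha,$$
*with $c>0$ and $\nu\in\{1,\dots,n-1\}$. For each $n$ and $\alpha$, every such $\nu$ occurs in an $n$-state MDP with $\gamma^*=\alpha$.*

Taking $\alpha=\gamma^*$ and $\beta$ Blackwell optimal recovers the pivot state theorem. The gap tends to zero, and just left of $\gamma^*$ we have

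$$V^\beta_\gamma(\tilde s)<V^{\tilde\pi}_\gamma(\tilde s)\le V^{\tilde\pi}_{\gamma^*}(\tilde s)=V^\beta_{\gamma^*}(\tilde s).$$

This also corrects two details of the statement in [7]. The chain need not hold for every $\gamma<\gamma^*$, since $\beta$ can be optimal again at smaller factors [13]. The middle inequality need not be strict, as the extremal MDP for (b) shows when $\alpha<1/2$.

Combining the argument of [7] with the usual Lipschitz estimate for values gives the bound $|\gamma-\alpha|/((1-\gamma)(1-\alpha))$, whose slope at $\alpha$ is $(1-\alpha)^{-2}$. The exact worst-case slope is $E'_\alpha(\alpha)$. It lies between $T/(\alpha(1-\alpha))$ and $(T+1)/(\alpha(1-\alpha))$, and so equals $(\ln2+o(1))(1-\alpha)^{-2}$ as $\alpha\to1$.

## 5 Difficulty in Following the Optimal Policy

### 5.1 The Number of Pivot Factors

Our constructions make the Bellman equation carry out a computation whose input is $\gamma$. A *program* with $m$ lines is a recursion

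$$y_i(\gamma)=\gamma\max_{\ell\in\mathcal L_i}\ell\big(y_1(\gamma),\dots,y_{i-1}(\gamma)\big),\qquad i=1,\dots,m,$$

where each $\mathcal L_i$ is a finite nonempty set of affine functions. Their coefficients may have any size and sign.

**Lemma 3.** *For every program with $m$ lines there is an MDP on the states $0,\dots,m$, with one action at state $0$ and action set $\mathcal L_i$ at state $i\ge1$, in which the $\gamma$-optimal actions at $i$ are exactly the maximizers in line $i$, for every $\gamma\in[0,1)$. All its transition probabilities are at least $1/(2m+2)$.*

**Theorem 4 (Number of Pivots).** *Let $n\ge3$ and $k\ge2$, and let $\mathcal I\subset(0,1)$ be any interval of positive length.*

(a) *Every MDP with $n$ states and at most $k$ actions per state has at most $\binom n2(k-1)k^n$ pivot factors.*

(b) *Some MDP with $n$ states and at most two actions per state has $\gamma^*\in\mathcal I$ and has $2^{n-2}$ policies, each of which is the unique optimal policy for some $\gamma\in\mathcal I$. It has at least $2^{n-2}-1$ pivot factors in $\mathcal I$.*

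(c) *In some MDP with $n$ states and at most $k$ actions per state, a single state is a pivot state at $\frac12(2k)^{n/2-1}$ or more factors in $\mathcal I$.*

*In (b) and (c), all transition probabilities are at least $1/(2n)$.*

For two actions, the maximum number of pivot factors therefore lies between $2^{n-2}-1$ and $\binom n22^n$. For $k$ actions it is $k^{\Theta(n)}$. By Theorem 2, the policy gap collapses at each of these factors. Neither fast mixing nor a short horizon prevents this. For a fixed $\mathcal I$ the examples have rational data of polynomial bit length. Any method that lists the optimal policies over a range of discount factors, such as those of [19, 14], thus needs exponential time in the worst case.

Random transitions are necessary for exponential growth.

**Theorem 5.** *A deterministic MDP with $n$ states has at most $n^{6\log_2n+O(1)}$ pivot factors, whatever the number of actions. For every interval $\mathcal I$ as above, there are deterministic MDPs with $n$ states, at most two actions per state, and $n^{\Omega(\log n)}$ pivot factors in $\mathcal I$.*

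### 5.2 Policy Gaps Between Pivots

The next result bounds the gaps between all the pivots of a state at once. It involves neither $n$ nor $k$.

**Proposition 6.** *Let $0\le\gamma_0<\dots<\gamma_K<1$, and let $\pi_i$ be $\gamma_i$-optimal, with $\pi_i(s)\ne\pi_{i-1}(s)$ for $1\le i\le K$. Put $g_i=(1-\gamma_i)PG^{\pi_i}_{\gamma_i}(s)$ and $L=\ln\frac{1-\gamma_0}{1-\gamma_K}$. Then*

$$\sum_{i=1}^K\sqrt{g_{i-1}+g_i}\le\sqrt{L(3L+2)} .$$

*Conversely, for each $\epsilon\in(0,1/36]$ there are deterministic examples with arbitrarily large $L$ in which all $g_i\ge\epsilon$ and $K\ge L/(12\sqrt\epsilon)$.*

Suppose the horizon $1/(1-\gamma)$ grows by a factor $e^L$, with $L\ge1$. Then the optimal action at a state can change, and regain a normalized gap of $\epsilon$, only $O(L/\sqrt\epsilon)$ times, and this order is attained. Equivalently, $K$ changes force some normalized gap down to $O(L^2/K^2)$.

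### 5.3 Selecting a Discount Factor

For rational data, $\gamma^*$ can be computed in polynomial time. One finds a Blackwell optimal $\beta$ [13] and isolates the last sign change in $(0,1)$ among the numerators of $\Delta^\beta$ [3]. An agent that needs only gain or bias optimality might hope to compute a smaller discount factor that suffices. The pivots below $\gamma^*$ make this hard.

**Theorem 7.** *For MDPs with rational data and at most two actions per state:*

(a) *It is NP-complete to decide whether a given state is a pivot state at some factor.*

(b) *For each fixed $d\ge-1$, it is NP-hard to distinguish $\Gamma_d=0$ from $\Gamma_d\ge1-2^{-n}$.*

Unless P = NP, no polynomial-time algorithm can therefore tell whether every positive discount factor yields gain optimal policies, or whether some horizon of at least $2^n$ fails to.

## 6 Discussion and Related Work

The division of $[0,1)$ into intervals of optimality goes back to Blackwell [4] and Smallwood [19]. Feinberg and He [9, 10] study the endpoints of these intervals and prove Lipschitz and derivative estimates for values in $\gamma$. Grand-Clément and Petrik [13] construct two policies that alternate a number of times linear in $n$, which is the largest earlier count that we know. Turner et al. [22, Lemma E.35], using a result of Lippman, give an upper bound that is quadratic in the number of policies. Theorem 4(a) is linear in $k^n$, up to the factor $\binom n2(k-1)$.

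Recent work concentrates on how close the thresholds can be to 1 [13, 5, 12, 1]. Our results concern the size of the gap, the number of changes, and the cost of computing $\Gamma_d$. Allamigeon et al. [1] show that comparing policies which differ at one state suffices to locate the Blackwell threshold, and Theorem 2(a) uses the same idea. The proof of Theorem 2(b) is a Neyman–Pearson type argument. Extremal power series of the same shape appear in Solomyak [20].

The lower bounds also draw on known ideas. Iterated tent maps produce exponentially many oscillations in neural networks [21]. Parametric linear programs can have exponentially many breakpoints [17], and the count $(2k)^{n/2}$ parallels the deformed products of polygons in [2]. For MDPs, exponential lower bounds are known for policy improvement [16] and for straight line complexity [15], in each case with the optimality criterion fixed. Here the MDP is fixed and only $\gamma$ moves. Theorem 5 adapts Gusfield's halving argument, as presented in [11], and uses the lower bound for parametric shortest paths [6, 11]. Disser and Skutella [8] used a long sequence of simplex steps to enumerate the candidate solutions of an NP-hard problem, as we do with pivot factors.

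Two gaps remain. For two actions, our bounds differ by a factor of order $n^2$. For $k\ge3$, we only place the base of the exponential between $\sqrt{2k}$ and $k$.

## 8 Appendix

### Proof of Lemma 1

(i) Multiplying (1) by $I-\gamma P_{\pi'}$ gives the definition of $\Delta^\pi_\gamma$. The claims about the matrix follow from $(I-\gamma P_{\pi'})^{-1}=\sum_t\gamma^tP_{\pi'}^t$. If $\Delta^\pi_\gamma\ge0$, then (1) shows that $\pi$ is optimal. If $\Delta^\pi_\gamma(s,a)<0$, then switching to $a$ at $s$ improves $\pi$.

(ii) The vector $w=p(s,\pi(s))-p(s,a)$ lies in the $(n-1)$-dimensional space of row vectors with sum zero. Right multiplication by $P_\pi$ preserves this space. Let $C$ be its restriction. Then

$$\Delta^\pi_\gamma(s,a)=r(s,\pi(s))-r(s,a)+\gamma\,\big(w(I-\gamma C)^{-1}\big)r_\pi .$$

The determinant of $I-\gamma C$ has degree at most $n-1$, equals 1 at $\gamma=0$, and has no zero in $[0,1)$. The entries of the adjugate have degree at most $n-2$. Cramer's rule gives the claim.

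(iii) If $\alpha$ is not a pivot factor, a policy optimal just right of $\alpha$ is also optimal just left of it, and at $\alpha$ by continuity. Conversely, suppose that $\pi$ is optimal near $\alpha$. Then on either side of $\alpha$, the optimal actions at $s$ are those $a$ with $\Delta^\pi(s,a)\equiv0$.

(iv) If $s$ is not a pivot state at any factor in $(\gamma',\gamma'')$, its set of optimal actions is the same at all but finitely many points of that interval. By continuity, these actions are optimal at both endpoints. Applying this to all states gives the first claim, and applying it to one state gives the second. ∎

### Proof of Theorem 2

(a) Choose $\pi$ optimal just left of $\alpha$, with $\pi(s)=\beta(s)$ at every state that is not a pivot state at $\alpha$. By Lemma 1(iii), $\beta$ is not optimal just left of $\alpha$. By (1), some $\Delta^\beta_\gamma(\tilde s,\pi(\tilde s))$ is therefore negative there. Then $\pi(\tilde s)\ne\beta(\tilde s)$, so $\tilde s$ is a pivot state.

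This rational function is nonnegative just right of $\alpha$ and is not identically zero. It thus has the sign of $\gamma-\alpha$ near $\alpha$. Let $\tilde\pi$ be $\beta$ with its action at $\tilde s$ replaced by $\pi(\tilde s)$. By (1), $V^\beta_\gamma(\tilde s)-V^{\tilde\pi}_\gamma(\tilde s)$ has the same sign.

(b) The two one-sided sets of optimal actions at $s$ are nonempty and distinct, and their members are $\alpha$-optimal by continuity. So some $a\ne\beta(s)$ is $\alpha$-optimal. Let $\pi$ be $\beta$ switched to $a$ at $s$. Both policies are $\alpha$-optimal, so

$$f(\gamma)=V^\beta_\gamma(s)-V^\pi_\gamma(s)=\sum_{t\ge0}a_t\gamma^t$$

satisfies $f(\alpha)=0$. Also $|a_t|\le1$, since $a_t$ is a difference of two expected rewards.

The expansion $E_\alpha(\gamma)=\sum_te_t\gamma^t$ has $e_t=-1$ for $t<T$, $e_T=1-2\theta$, and $e_t=1$ for $t>T$. Fix $\gamma$ and put

$$w_t=\gamma^t-(\gamma/\alpha)^T\alpha^t=\alpha^t\big((\gamma/\alpha)^t-(\gamma/\alpha)^T\big).$$

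Then $w_T=0$. The products $e_tw_t$ are all nonnegative if $\gamma\ge\alpha$, and all nonpositive if $\gamma\le\alpha$. Since $f(\alpha)=E_\alpha(\alpha)=0$,

$$PG^\beta_\gamma(s)\le|f(\gamma)|=\Big|\sum_ta_tw_t\Big|\le\sum_t|w_t|=\Big|\sum_te_tw_t\Big|=|E_\alpha(\gamma)| .$$

For equality, give $s$ two actions that start separate deterministic paths, with rewards $(1+e_t)/2$ and $(1-e_t)/2$ at time $t$. Both sequences are eventually constant, so each path can end in an absorbing state. There are exactly two policies, and their values at $s$ differ by $E_\alpha(\gamma)$. Hence $\gamma^*=\alpha$ and the gap is $|E_\alpha(\gamma)|$.

(c) If $\Delta^\beta(s,a)\equiv0$ for some $a\ne\beta(s)$, then switching to $a$ changes no value, and the gap is identically zero. Otherwise, let $\pi(s)\ne\beta(s)$. Just right of $\alpha$ we have $\Delta^\beta_\gamma\ge0$, so (1) gives

$$f_\pi(\gamma):=V^\beta_\gamma(s)-V^\pi_\gamma(s)\ge\Delta^\beta_\gamma(s,\pi(s))>0 .$$

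By Lemma 1(ii), the rational function $f_\pi$ vanishes at $\alpha$ to some order $\nu_\pi$ with $0\le\nu_\pi\le n-1$. Thus $|f_\pi(\gamma)|=(c_\pi+o(1))|\gamma-\alpha|^{\nu_\pi}$ on both sides of $\alpha$, with $c_\pi>0$. The minimum over the finitely many $\pi$ has the stated form, with $\nu=\max_\pi\nu_\pi$. Part (b) gives $\nu\ge1$.

To realize a given $\nu$, we use the construction in the proof of Lemma 3, which does not depend on this theorem. Take the program $y_1=\gamma$, $y_i=\gamma y_{i-1}$ with $n-1$ lines. Take tests $\ell,\ell'$ whose values at $y(\gamma)$ are $-(\gamma-\alpha)$ and $-(\gamma-\alpha)^\nu$. Let $\beta$ be the only policy of the resulting $n$-state MDP, and then add the actions $[\ell]_n$ and $[\ell']_n$ at state 0.

By (2), applied before the actions are added, their values of $\Delta^\beta_\gamma$ are $\eta^n(\gamma-\alpha)$ and $\eta^n(\gamma-\alpha)^\nu$. So $\beta$ is optimal exactly on $[\alpha,1)$. State 0 is the only state with a choice, so it is a pivot state at $\alpha$. By (1), its gap vanishes to order $\nu$. ∎

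### Proof of Lemma 3

We prove slightly more. Allow an additional finite set $\mathcal L_{m+1}$ of affine functions of $y_1,\dots,y_m$, called *tests*. Let $U$ be a set of states containing $0,\dots,m$, and let $\mu$ be uniform on $U$. Let $B\ge1$ bound the sum of the absolute coefficients, including the constant, of every function in every $\mathcal L_i$. Put $\eta=1/(2B|U|)$.

For $\ell(y)=b+\sum_{j<i}w_jy_j$ in $\mathcal L_i$, define the action $[\ell]_i$ by

$$r([\ell]_i)=\tfrac12+\eta^ib,\qquad p([\ell]_i)=\mu+\sum_{1\le j<i}\eta^{i-j}w_j(\delta_j-\delta_0),$$

where $\delta_j$ is the point mass at $j$. The reward lies in $[0,1]$. The transition vector sums to 1, and its entries on $U$ are at least $1/|U|-\eta B=1/(2|U|)$.

Give state 0 one action, with reward $1/2$ and transition vector $\mu$. For $1\le i\le m$, give state $i$ the actions $[\ell]_i$ with $\ell\in\mathcal L_i$. Any other states may have arbitrary actions. We claim that

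$$r([\ell]_i)+\gamma\,p([\ell]_i)V^*_\gamma=V^*_\gamma(0)+\eta^i\ell(y(\gamma))\qquad(1\le i\le m+1,\ \ell\in\mathcal L_i).\tag{2}$$

Since $V^*_\gamma(0)=\frac12+\gamma\mu V^*_\gamma$, the left side equals

$$V^*_\gamma(0)+\eta^ib+\sum_{1\le j<i}\eta^{i-j}w_j\,\gamma\big(V^*_\gamma(j)-V^*_\gamma(0)\big).$$

If (2) holds for an index $j<i$, maximizing over $\mathcal L_j$ gives $\gamma(V^*_\gamma(j)-V^*_\gamma(0))=\eta^jy_j(\gamma)$. So (2) follows by induction on $i$. The lemma is the case $U=\{0,\dots,m\}$. For a rational program, the construction takes polynomial time. ∎

### Proof of Theorem 4

(a) There are at most $n(k-1)k^n/2$ unordered pairs of policies that differ at exactly one state. By Theorem 2(a), every pivot factor is a zero of the value difference of such a pair at that state, and this difference is not identically zero. By Lemma 1(i) and (ii), it has at most $n-1$ zeros in $(0,1)$.

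(b) Choose $\gamma_-<\gamma_+$ in $\mathcal I$ with $\gamma_-\ge\gamma_+/2$. Put $W=[\gamma_-,\gamma_+]$ and $\rho=\gamma/\gamma_+$, so that $\rho\in[\frac12,1]$ on $W$. Define

$$t_1=-3+6\,\frac{\gamma-\gamma_-}{\gamma_+-\gamma_-},\qquad t_{i+1}=6\rho\,\big(\max\{t_i,-t_i\}-2\big).\tag{3}$$

Here $t_1$ is an affine function of the line $y_1=\gamma$, and each later $t_i$ is a line with two affine functions.

*Claim. For every $m$ and every $\sigma\in\{-1,1\}^m$, some $\gamma\in W$ satisfies $\sigma_it_i(\gamma)\ge1$ for all $i\le m$.*

Suppose that on a closed interval $W_i\subseteq W$ we have $\sigma_jt_j\ge1$ for all $j<i$, and that $t_i$ takes both values $-3$ and $3$ there. This holds for $W_1=W$. By continuity, there is a closed subinterval $W_{i+1}$ on which $\sigma_it_i$ stays in $[1,3]$, equalling 1 at one end and 3 at the other. At these ends, $t_{i+1}$ equals $-6\rho\le-3$ and $6\rho\ge3$ respectively. The claim follows by induction.

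Apply Lemma 3 to the $n-1$ lines $y_1,t_2,\dots,t_{n-1}$. Policies correspond to sign vectors in $\{-1,1\}^{n-2}$, and by the Claim each is uniquely optimal somewhere in $W$. Lemma 1(iv) gives at least $2^{n-2}-1$ pivot factors in $W$. For $\gamma\ge\gamma_+$, induction gives $t_i\ge3$ for all $i$, so one policy is optimal on $[\gamma_+,1)$. Hence the largest pivot factor $\gamma^*$ lies in $W$.

(c) Choose $W$ as before, now with $\gamma_-/\gamma_+\ge1-1/(8k^2)$. Define

$$\varphi(z)=\max_{j=1,3,\dots,2k-1}(2jz-j^2),$$

$$\chi(z,u)=\max\Big\{u-2kz+2,\ \max_{j=2,4,\dots,2k-2}(2jz-j^2-u)\Big\}.$$

Each is a maximum of $k$ affine functions. Let $z\in\{0,1,\dots,2k\}$, and note that $2jz-j^2=z^2-(z-j)^2$.

- If $z$ is odd, then $\varphi(z)=z^2$, with unique maximizer $j=z$. The terms of $\chi(z,\varphi(z))$ are $2-z(2k-z)$ and $-(z-j)^2$. All are at most $-1$.
- If $z$ is even, then $\varphi(z)=z^2-1$. The terms of $\chi(z,\varphi(z))$ are $1-z(2k-z)$ and $1-(z-j)^2$. Exactly one equals 1, and the others are at most $-3$. The maximizer is the first term if $z\in\{0,2k\}$, and the term $j=z$ otherwise.

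For $\gamma\in W$, replacing $\varphi(z)$ by $\rho\varphi(z)$ changes each term of $\chi$ by at most $(1-\rho)4k^2\le\frac12$.

Let $z_0$ be the affine function of $y_1=\gamma$ that runs from 0 to $2k$ on $W$. For $i\ge1$ set

$$u_i=\rho\,\varphi(z_{i-1}),\qquad v_i=\rho\,\chi(z_{i-1},u_i),\qquad z_i=k+4kv_i .$$

The $u_i$ and $v_i$ are lines, and $z_i$ is an affine function of $v_i$. Suppose that $\gamma\in W$ and $z_{i-1}\in\{0,\dots,2k\}$. If $z_{i-1}$ is even, then $v_i\ge\frac14$ and $z_i\ge2k$. If it is odd, then $v_i\le-\frac14$ and $z_i\le0$.

Call a closed subinterval of $W$ a *sweep* of $z_i$ if $z_i$ takes both values 0 and $2k$ on it. A sweep of $z_{i-1}$ contains a monotone sequence of points at which $z_{i-1}=0,1,\dots,2k$. Consecutive points bound $2k$ sweeps of $z_i$. Hence $z_i$ has $(2k)^i$ sweeps with disjoint interiors.

If $n=2J+2$, apply Lemma 3 to the lines $y_1,u_1,v_1,\dots,u_J,v_J$. In each sweep of $z_{J-1}$, the state for $v_J$ has a unique optimal action at the $k+1$ chosen points where $z_{J-1}$ is even, and consecutive actions differ. By Lemma 1(iv), it is a pivot state at $k(2k)^{J-1}=\frac12(2k)^{n/2-1}$ or more factors.

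If $n=2J+3$, add the line $u_{J+1}$ and use the points where $z_J$ is odd. This gives at least $(k-1)(2k)^J\ge\frac12(2k)^{n/2-1}$ factors. ∎

### Proof of Theorem 5

*Upper bound.* For $0\le l\le n$ and $\gamma\in(0,1)$, let $F_l^{s,s'}(\gamma)$ be the largest discounted reward of an $l$-step walk from $s$ to $s'$, or $-\infty$ if there is none. The functions $F_0$ and $F_1$ are constant, and for $l\ge2$,

$$F_l^{s,s'}=\max_w\Big(F^{s,w}_{\lceil l/2\rceil}+\gamma^{\lceil l/2\rceil}F^{w,s'}_{\lfloor l/2\rfloor}\Big).$$

Suppose that on some interval each finite $F_l$ with $1\le l\le\min(2^j,n)$ is a polynomial of degree less than $l$. There are at most $n^3$ functions with $2^j<l\le\min(2^{j+1},n)$. Each finite one is a maximum of at most $n$ polynomials of degree less than $l$. Cutting at the roots of their nonzero pairwise differences gives at most $n^6$ subintervals, on which these functions are polynomials too. After $\lceil\log_2n\rceil$ rounds, all finite $F_l$ are polynomials on each of at most $n^{6\lceil\log_2n\rceil}$ intervals.

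A policy follows a path and then repeats a cycle, and no sequence of actions earns more than $V^*_\gamma$. Therefore

$$V^*_\gamma(s)=\max_{w,\ 0\le l<n,\ 1\le c\le n}\Big(F_l^{s,w}+\frac{\gamma^lF_c^{w,w}}{1-\gamma^c}\Big).$$

On each interval this is a maximum of at most $n^3$ rational functions of degree $O(n)$. A further $n^{O(1)}$ cuts per interval thus make $V^*_\gamma$ rational on every piece. On one piece, it agrees with some $V^\pi_\gamma$ at infinitely many points, and hence everywhere. By Lemma 1(iii), only the cut points can be pivot factors.

*Lower bound.* We use the following result of Carstensen [6]; see [11, Theorem 1] for a proof. For all large $h$, there is an acyclic digraph with $h$ vertices, a source, a sink, and edge weights affine in $\lambda$, whose maximum source-to-sink path weight has $K=h^{\Omega(\log h)}$ linear pieces. We have negated the weights of the shortest path version.

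Delete the vertices that lie on no source-to-sink path. Insert binary trees of zero-weight edges to make every out-degree at most two. Number the vertices in topological order, with the source numbered 0. Replace each edge $(i,j)$ by a path of $2(j-i)$ steps, so that a walk from the source reaches vertex $i$ only at time $2i$. The result has $h^{O(1)}$ states.

Fix $\alpha$ in the interior of $\mathcal I$ and a small $\epsilon>0$. If $(i,j)$ had weight $a+b\lambda$, give its first two steps the rewards $\alpha^{-2i}(\epsilon a-\alpha b)$ and $\alpha^{-2i}b$. Make the sink absorbing and all other rewards zero. At $\gamma=\alpha+\epsilon\lambda$, the edge contributes

$$\epsilon\,(\gamma/\alpha)^{2i}(a+b\lambda)$$

to the return from the source. For fixed $\lambda$, the return of a path divided by $\epsilon$ therefore tends to its weight as $\epsilon\to0$.

Choose $\lambda_1<\dots<\lambda_K$ in the interiors of the $K$ pieces. No path has maximum weight at two of them. For small $\epsilon$, all points $\alpha+\epsilon\lambda_j$ lie in $\mathcal I$, and a policy optimal at the $j$th point follows a path of maximum weight at $\lambda_j$. Lemma 1(iv) gives $K-1$ pivot factors in $\mathcal I$. Finally, an increasing affine map puts all rewards in $[0,1]$ without changing the optimal policies, and isolated absorbing states can be added to reach exactly $n$ states. ∎

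### Proof of Proposition 6

Put $\tau=-\ln(1-\gamma)$. For a policy $\pi$, let

$$q_j=\frac{(1-\gamma)^{j+1}}{j!}\,\frac{d^j}{d\gamma^j}V^\pi_\gamma(s).$$

The power series $V^\pi_\gamma(s)$ has coefficients in $[0,1]$, so $0\le q_j\le1$. Differentiation gives $dq_j/d\tau=(j+1)(q_{j+1}-q_j)$. As a function of $\tau$, the normalized value $f=q_0$ therefore satisfies

$$|f'|=|q_1-q_0|\le1,\qquad|f''|=|2q_2-3q_1+q_0|\le3 .$$

Let $f_i$ be this function for $\pi_i$, and let $\tau_i$ correspond to $\gamma_i$. The difference $f_i-f_{i-1}$ is at most $-g_{i-1}$ at $\tau_{i-1}$ and at least $g_i$ at $\tau_i$. By the mean value theorem, some $\xi_i\in(\tau_{i-1},\tau_i)$ satisfies

$$\frac{g_{i-1}+g_i}{\tau_i-\tau_{i-1}}\le f_i'(\xi_i)-f_{i-1}'(\xi_i).$$

The right sides sum to

$$f_K'(\xi_K)-f_0'(\xi_1)+\sum_{i=1}^{K-1}\big(f_i'(\xi_i)-f_i'(\xi_{i+1})\big)\le2+3L .$$

Since $\sum_i(\tau_i-\tau_{i-1})=L$, the Cauchy–Schwarz inequality gives the bound.

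For the converse, put $\delta=6\sqrt\epsilon\le1$, $T_0=\lceil1/\delta\rceil$ and $T_{i+1}=\lceil(1+\delta)T_i\rceil\le(1+2\delta)T_i$. Give $s$ the actions $0,\dots,K$. Action $i$ starts a deterministic path that pays 1 at the times $T_i\le t<2T_i$ and 0 otherwise. Its normalized value is

$$\gamma^{T_i}-\gamma^{2T_i}=\tfrac14-\big(\gamma^{T_i}-\tfrac12\big)^2,$$

so it is optimal at $\gamma_i=2^{-1/T_i}$. For $j\ne i$, the ratio $x=T_j/T_i$ is at least $1+\delta$ or at most $1-\delta/2$. In either case $|2^{-x}-\frac12|\ge\delta/6$, and so $g_i\ge\epsilon$.

Concavity of $1-2^{-x}$ gives $L\le\ln(T_K/T_0)\le2\delta K=12\sqrt\epsilon\,K$. Also $L\to\infty$ as $K\to\infty$. ∎

### Proof of Theorem 7

*Membership in NP.* A certificate for the state $s$ is a pair of policies $\pi,\beta$. The verifier computes their numerators from Lemma 1(ii) and checks that

$$\{a:\Delta^\pi(s,a)\equiv0\}\ne\{a:\Delta^\beta(s,a)\equiv0\}.$$

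It also checks that some root $\alpha\in(0,1)$ of a nonzero numerator has $\Delta^\pi\ge0$ just left of it and $\Delta^\beta\ge0$ just right of it. The two sets are then the one-sided sets of optimal actions at $s$. By Theorem 2(a), every pivot factor arises as such a root. Isolating the real roots of univariate rational polynomials, and finding the signs between them, takes polynomial time [3].

*A program for a formula.* One reduction from satisfiability proves both hardness claims. Take a Boolean formula built from binary OR and NOT, and an interval $W$ as in (3), to be fixed below. Give variable $i$ the signal $t_i$. The negation of a signal $u$ has signal $-u$. The disjunction of signals $u,v$ has as its signal a new line $2\rho\max\{u,v\}$. Let $F(\gamma)$ be the signal of the whole formula.

For any $\gamma\in[0,1)$, declare variable $i$ true when $t_i(\gamma)>0$. By induction, a subformula with positive signal is true, and one with negative signal is false. If $\gamma\in W$ and all $|t_i|\ge1$, then all signals have absolute value at least 1. With the Claim in the proof of Theorem 4, this gives two cases:

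- if the formula is unsatisfiable, then $F\le0$ on $[0,1)$;
- if it is satisfiable, then $F(\gamma')\ge1$ for some $\gamma'\in W$.

Put $q=d+1$ and $H=(1-\gamma)^q$. Prepend $q$ lines computing $\gamma,\dots,\gamma^q$, so that $H$ is an affine function of them. In the old lines, replace each constant term $b$ by $bH$. Since $H>0$, induction shows that the value of every old line is multiplied by $H$. Let $M$ be the number of lines in the new program. The same replacement gives a test $\ell$ with value $H(F-\frac12)$.

*The MDP.* Use the construction of Lemma 3 with $U=\{0,\dots,M,\mathrm{goal}\}$, where the goal is absorbing with reward 1. Add an absorbing trap with reward 0 and a state $x$ that no action enters. The number of states is $n=M+4$. It does not depend on $W$, so we may take $W=[1-2^{-n},1-2^{-n-1}]$.

Put $\kappa=\eta^{M+1}$ and $\xi=\kappa(1-\gamma_+)^{q+1}/4$. The state $x$ has two actions. The *safe* action copies the action of state 0. The *risky* action has the reward of $[\ell]_{M+1}$ and the transition vector $(1-\xi)p([\ell]_{M+1})+\xi\delta_{\rm trap}$. The construction takes polynomial time. By (2),

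$$Q^*_\gamma(x,\text{risky})-Q^*_\gamma(x,\text{safe})=\kappa H\big(F-\tfrac12\big)-\xi\gamma\,p([\ell]_{M+1})V^*_\gamma .\tag{4}$$

The subtracted term lies in $[0,\xi/(1-\gamma)]$. If the formula is unsatisfiable, (4) is negative for all $\gamma$. If it is satisfiable, (4) is at least $\kappa(1-\gamma_+)^q/4>0$ at $\gamma'$.

*The $d$-discount optimal policies.* Fix a policy $\pi$ and apply (2) to the MDP that keeps only its actions. For $i\le q$, the difference $V^\pi_\gamma(i)-V^\pi_\gamma(0)$ does not depend on $\pi$. For $q<i\le M$, it is $H$ times a polynomial. So for any two policies, $D=V^\pi_\gamma-V^{\pi'}_\gamma$ satisfies $D(i)=D(0)+O(H)$ for all $i\le M$, as $\gamma\to1$. The equation at state 0 gives

$$D(0)=\frac\gamma{M+2}\sum_{i=0}^MD(i)=\gamma\,\frac{M+1}{M+2}\,D(0)+O(H),$$

and so $D(0)=O(H)$. Since $(1-\gamma)^{-d}H=1-\gamma$, we get $(1-\gamma)^{-d}D\to0$ at every state other than $x$. The same holds at $x$ if both policies are safe, since then $D(x)=D(0)$.

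From $U$ the goal is reached almost surely. The gain at $x$ is thus 1 for a safe policy and $1-\xi$ for a risky one. It follows that the $d$-discount optimal policies are exactly the safe ones. It also follows that the safe action is uniquely optimal for $\gamma$ near 1.

If the formula is unsatisfiable, every optimal policy is safe, so $\Gamma_d=0$ and $x$ is never a pivot state. If it is satisfiable, the risky action is uniquely optimal at $\gamma'$. Then $\Gamma_d\ge\gamma'\ge1-2^{-n}$, and $x$ is a pivot state at some factor by Lemma 1(iv). ∎
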